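\documentclass[a4paper,notitlepage,longbibliography]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\corr}{corr}

\begin{document}

\title{Belief Propagation from density consistency through a single substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density Consistency (DC) approximates the marginals of a binary Markov random field by means of a multivariate Gaussian. Braunstein, Catania and Dall'Asta showed that it reduces to Belief Propagation (BP) when covariances are set to zero and when the factor graph is acyclic. We give a shorter proof that covers both cases at once. On the two points $x_i=\pm1$, integrating out the other variables of a Gaussian has the same effect as freezing them at one explicit point. Substituting this point in the product of Gaussian factors yields the BP messages directly, with no integral recursion over subtrees. The proof holds for any closure, and on any graph on which the cavity distributions factorize.
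\end{abstract}

\maketitle

\paragraph*{Introduction.}

The marginals of a discrete Markov random field are in general too expensive to compute exactly. On sparse graphs the standard approximation is Belief Propagation (BP), which is exact in the absence of cycles \cite{MM}. The error caused by cycles can be reduced by working with clusters of variables \cite{Kikuchi}, by expanding in loops \cite{CC}, or by keeping correlations in the cavity distributions \cite{MR,MK}. A basic check on a method of the last kind is that it returns BP when those correlations vanish. Mooij and Kappen proved a statement of this type for Loop Corrected BP \cite[Theorem 2.1]{MK}. For Expectation Propagation (EP) \cite{Minka,OW}, Minka showed that a fully factorized approximating family gives BP \cite[Sec.~4]{Minka}.

Density Consistency (DC) is a variant of Gaussian EP due to Braunstein, Catania and Dall'Asta \cite{BCD}. Their Theorem 1 identifies it with BP under either of two hypotheses: zero covariances, or an acyclic factor graph. The BP equation at a factor node follows from a cancellation, as in Minka's argument. Most of their proof concerns the equation at a variable node. They first derive an integral recursion for Gaussian messages and then treat the two hypotheses separately, the acyclic one by integrating over each subtree and recognizing the recursion in the result. This is the simplest earlier proof known to us. Later accounts of DC appear in \cite[Appendix A]{BCDM} and \cite{Catania}, whose derivations we have not been able to compare with ours.

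Here we replace the recursion and both cases by one substitution. It rests on the classical fact that a Gaussian can be marginalized by evaluating it at a conditional mean. This fact underlies Laplace approximations of marginals \cite{TK,RMC} and the agreement of sum-product and max-product on Gaussian models \cite{WF}. Our observation is that the single conditional mean at $x_i=0$ serves for both spin values and for all factors adjacent to $i$. The final cancellation is that of \cite{Minka,BCD}.

\paragraph*{The Model.}

Let $X=\{-1,1\}$ and $I=\{1,\dots,n\}$. We study the distribution on $X^I$ given by
\begin{equation}
p(\boldsymbol x)\propto\prod_{a\in A}\psi_a(\boldsymbol x_a),
\end{equation}
where $A$ is finite and each $\psi_a>0$ is a function of the spins $\boldsymbol x_a=(x_i)_{i\in\partial a}$. The factor graph $G$ joins $i$ to $a$ when $i\in\partial a$, and $\partial i$ is the set of factors joined to $i$.

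\paragraph*{Density Consistency.}

We recall the scheme of \cite{BCD}. To each $\psi_a$ is attached a Gaussian factor $\phi_a$, that is, the exponential of a polynomial of degree at most two in $\boldsymbol x_a\in\mathbb R^{\partial a}$. We only require the product to be integrable, so that
\begin{equation}
g(\boldsymbol x)=\mathcal N(\boldsymbol x;\boldsymbol\mu,\Sigma)\propto\prod_{a\in A}\phi_a(\boldsymbol x_a).
\label{eq:g}
\end{equation}
Write $g_S$ for the marginal density on $S\subseteq I$, with $g_i=g_{\{i\}}$ and $g_a=g_{\partial a}$. The \emph{cavity} of $a$ is
\begin{equation}
g^{-a}(\boldsymbol x_a)=\frac{g_a(\boldsymbol x_a)}{\phi_a(\boldsymbol x_a)}
\propto\int d\boldsymbol x_{I\setminus\partial a}\prod_{b\neq a}\phi_b(\boldsymbol x_b).
\label{eq:cavity}
\end{equation}
Up to normalization it does not depend on $\phi_a$. The \emph{tilted} distribution is $g^{(a)}\propto\psi_a\,g^{-a}$ on $X^{\partial a}$. Density consistency at $a$ is the condition that, for each $i\in\partial a$,
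\begin{equation}
g_i(x_i)\propto\sum_{\boldsymbol x_{a\setminus i}}\psi_a(\boldsymbol x_a)\,g^{-a}(\boldsymbol x_a),
\qquad x_i\in X.
\label{eq:DC}
\end{equation}
In terms of the field $h_i=\mu_i/\Sigma_{ii}$, it reads $h_i=\atanh\langle x_i\rangle_{g^{(a)}}$.

An \emph{update} of $a$ replaces $\phi_a$, the other factors being held fixed, by a Gaussian factor for which \eqref{eq:DC} holds at $a$. A parallel step computes all these replacements from the same state. At a \emph{fixed point}, \eqref{eq:DC} holds at every $a$. The parameters left free by \eqref{eq:DC} are chosen by a \emph{closure}. The one preferred in \cite{BCD} sets, for distinct $i,j\in\partial a$ and a given $\rho\in[0,1]$,
\begin{equation}
\mu_i=\langle x_i\rangle_{g^{(a)}},\qquad
\Sigma_{ii}=\frac{\mu_i}{\atanh\mu_i},\qquad
\corr_g(x_i,x_j)=\rho\,\corr_{g^{(a)}}(x_i,x_j),
\label{eq:closure}
\end{equation}
with $\Sigma_{ii}=1$ when $\mu_i=0$.

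With zero covariances or on an acyclic graph, and whatever the closure, each cavity is a product of BP messages. A DC update of a factor is then its BP update, and at a fixed point the numbers $\tanh h_i$ are the BP magnetizations. The precise statement and the whole proof are in Appendix \ref{app:proof}.

\paragraph*{Discussion.}

The proof uses the two hypotheses only in its first step, to factorize the cavities. After that the shape of the graph plays no role: the message from $a$ to $i$ is $\phi_a$ itself, with its other arguments frozen. Factorization of the cavities is therefore sufficient on any graph.

Appendix \ref{app:further} contains complements, none of which is needed for the theorem. It compares entire runs of DC and BP, examines the closure $\rho=0$, and applies the same substitution to correlated cavities.

\appendix

\section{Reduction of DC to the Bethe approximation}
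\label{app:proof}

For positive functions of $x_i\in X$, the BP equations are
\begin{align}
m_{ai}(x_i)&\propto\sum_{\boldsymbol x_{a\setminus i}}\psi_a(\boldsymbol x_a)\prod_{j\in\partial a\setminus i}m_{ja}(x_j),\label{eq:bp1}\\
m_{ia}(x_i)&\propto\prod_{b\in\partial i\setminus a}m_{bi}(x_i),\label{eq:bp2}\\
m_i(x_i)&\propto\prod_{b\in\partial i}m_{bi}(x_i).\label{eq:bp3}
\end{align}
The BP update of $a$ computes its incoming messages from \eqref{eq:bp2} and resets its outgoing messages by \eqref{eq:bp1}.

\begin{thm}[Theorem 1 of \cite{BCD}]
\label{thm:main}
Suppose that either (H1) covariances are zero, i.e.\ each $\phi_a$ is a product of one-variable functions, or (H2) $G$ is acyclic. Then
\begin{equation}
g^{-a}(\boldsymbol x_a)\propto\prod_{i\in\partial a}m_{ia}(x_i)
\label{eq:fact}
\end{equation}
for positive functions $m_{ia}$. Put $m_{ai}=g_i/m_{ia}$ and $m_i=g_i$. For any closure:
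\begin{enumerate}
\item[(a)] Eqs.~\eqref{eq:bp2} and \eqref{eq:bp3} hold at every stage of the iteration;
\item[(b)] a DC update of $a$ performs the BP update of the messages $m_{ai}$, $i\in\partial a$;
\item[(c)] at a DC fixed point the messages form a BP fixed point, whose beliefs are proportional to the $g_i$ on $X$.
\end{enumerate}
\end{thm}

The function $m_{ia}$ is the cavity marginal, written $g^{-a}(x_i)$ in \cite{BCD}. Eq.~\eqref{eq:fact} defines it up to a constant even when the cavity is not integrable.

\begin{proof}
The integrand in \eqref{eq:cavity} is a product over disjoint blocks of variables, each containing at most one variable of $\partial a$: single variables under (H1), the components of $G-a$ under (H2). This gives \eqref{eq:fact}.

Fix $i$ and let $\boldsymbol y=\boldsymbol\mu-h_i\Sigma\boldsymbol e_i$, where $\boldsymbol e_i$ is the $i$th unit vector. Then $y_i=0$, and for every $S\ni i$,
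\[
\nabla\log g_S(\boldsymbol y_S)=(\Sigma_{SS})^{-1}(\boldsymbol\mu-\boldsymbol y)_S=h_i\boldsymbol e_i .
\]
Write $f[x_i]$ for a function $f$ with each argument $x_j$, $j\neq i$, frozen at $y_j$. The quadratic polynomial $\log g_S[x_i]$ thus has linear coefficient $h_i$. Since $x_i^2=1$ on $X$, we have $g_S[x_i]\propto e^{h_ix_i}$ there, whatever $S$ is. The choices $S=\{i\}$, $\partial a$ and $I$ give, for all $a\in\partial i$,
\begin{equation}
g_i(x_i)\;\propto\;m_{ia}(x_i)\,\phi_a[x_i]\;\propto\;\prod_{b\in\partial i}\phi_b[x_i],
\qquad x_i\in X.
\label{eq:key}
\end{equation}
The first relation says that $m_{ai}(x_i)\propto\phi_a[x_i]$. With this, \eqref{eq:key} is \eqref{eq:bp2} and \eqref{eq:bp3}, which proves (a).

By \eqref{eq:fact}, dividing \eqref{eq:DC} by $m_{ia}(x_i)$ turns it into \eqref{eq:bp1}. An update of $a$ enforces this equation without changing the cavity of $a$, which proves (b). At a fixed point it holds for every $a$, which proves (c).
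\end{proof}

On an acyclic graph the beliefs of a BP fixed point are the marginals of $p$ \cite[Sec.~14.2]{MM}. Under (H2), every DC fixed point therefore has $\tanh h_i=\langle x_i\rangle_p$. With the closure \eqref{eq:closure} it also has $\langle x_i\rangle_g=\langle x_i\rangle_p$.

\section{Further properties of the DC scheme}
\label{app:further}

\subsection{Update schedules}

Parts (a) and (b) are the sense in which the proof in \cite{BCD} shows DC to follow the BP dynamics. One can also compare entire runs started from the same messages. Under (H1), $m_{ai}$ is the factor of $\phi_a$ that depends on $x_i$, so it is unaffected by updates of other factors. The two runs then coincide for every schedule, sequential or parallel.

Under (H2) this stronger statement is false, because Gaussian couplings transmit a change at once. Take
\[
\psi_a=e^{x_1},\qquad \psi_b=1+\tfrac12x_1x_2,\qquad
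\phi_a=e^{-x_1^2/4},\qquad \phi_b=e^{-x_1^2/4-\frac23(x_2-x_1/2)^2}.
\]
Here $g$ is centered, with unit variances and correlation $1/2$. All messages are uniform on $X$, and $b$ already satisfies \eqref{eq:closure} with $\rho=1$. An update of $a$, or a parallel step, gives $\mu_2=\mu_1/2=\frac12\tanh1$. Thus $m_{b2}\propto g_2$ is no longer uniform, although the same BP step leaves it uniform.

On a tree, the runs do agree on every message they use if the schedule is a \emph{walk}, meaning that consecutive factors share a variable. Let $B_{ci}$ be the component of $c$ after the edge $(ci)$ is deleted, and say that $m_{ci}$ \emph{points to} $a$ if $a\notin B_{ci}$. A \emph{pass} is a stretch of the walk that visits every factor. The second part of the next statement gives a schedule for the finite convergence asserted in the main text of \cite{BCD}. A forest is treated one component at a time.

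\begin{prop}
Let $G$ be a tree, and run DC and BP from the same messages along a walk $a_1,a_2,\dots$. Before step $t$ the two runs agree on all messages pointing to $a_t$. With the closure \eqref{eq:closure}, DC reaches a fixed point after two passes.
\end{prop}

\begin{proof}
The factors outside $B_{ci}$ cancel in $m_{ci}=g_i/m_{ic}$. Updating $a_t$ therefore preserves the messages pointing to $a_t$. If the runs agree on these, then by Theorem \ref{thm:main} they agree on the new messages leaving $a_t$. Each message pointing to $a_{t+1}$ is of one of these two kinds, so the first claim follows by induction.

Suppose that the first pass is over and that $m_{ci}$ points to the current factor $a$. The walk can leave $B_{ci}$ only from $c$, so $c$ is the most recently updated factor of $B_{ci}$. By induction on $|B_{ci}|$, the BP message $m_{ci}$ is proportional to the sum of $\prod_{d\in B_{ci}}\psi_d$ over the spins in $B_{ci}$. Hence $g^{(a)}$ is the true marginal $p(\boldsymbol x_a)$. The closure then sets $g_a$ equal to a fixed normal density $Q_a$, whose marginal at $i$ depends only on $\langle x_i\rangle_p$.

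From the second pass on, an equality $g_b=Q_b$ persists once $b$ has been updated. Indeed, a repeated visit changes nothing. On a first visit to $a$, the factors visited so far lie in one component of $G-a$, attached to $a$ through a variable $i$ of the preceding factor. The update changes neither $g_i$ nor the law of that component given $x_i$. After the second pass $g_a=Q_a$ for all $a$, and no further update has any effect.
\end{proof}

Sequential updates with the closure \eqref{eq:closure} are always defined. The tilted distribution has full support, so \eqref{eq:closure} prescribes a nondegenerate normal density $Q$ on $\mathbb R^{\partial a}$, and the updated density $gQ/g_a$ is integrable.

\subsection{The closure $\rho=0$}

The choice $\rho=0$ preserves (H1), since the updated factor $Q/g^{-a}$ is a ratio of two factorized functions.

Consider now any fixed point with $\rho=0$, however it was reached. For $i\neq j$ we have $\Sigma_{ij}=0$ if $i$ and $j$ share a factor, and $(\Sigma^{-1})_{ij}=0$ otherwise. Hence $\Sigma_{ii}(\Sigma^{-1})_{ii}=(\Sigma\Sigma^{-1})_{ii}=1$. This is equality in the Cauchy--Schwarz inequality for $\Sigma^{1/2}\boldsymbol e_i$ and $\Sigma^{-1/2}\boldsymbol e_i$, so each $\boldsymbol e_i$ is an eigenvector and $\Sigma$ is diagonal. If $q_a$ collects the cross terms of $\log\phi_a$, it follows that $\sum_aq_a=0$.

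When no two factors share two variables, each $q_a$ vanishes and (H1) holds. Otherwise divide both $\phi_a$ and $\psi_a$ by $e^{q_a}$, an instance of the weight gauge of \cite{BCD}. This preserves $p$, $g$ and the tilted distributions, and (H1) holds for the new factorization of $p$.

\subsection{Correlated cavities}

Drop both hypotheses. Let $\boldsymbol y^{(i)}$ be the point used for $i$ in the proof of Theorem \ref{thm:main}, and let $K^a_{ij}$ be the coefficient of $x_ix_j$ in $\log g^{-a}$. Define $m_{ia}$ by
\[
g^{-a}\propto w_a\prod_{i\in\partial a}m_{ia},\qquad
w_a(\boldsymbol x_a)=\exp\sum_{\substack{i,j\in\partial a\\ i<j}}K^a_{ij}\bigl(x_i-y^{(j)}_i\bigr)\bigl(x_j-y^{(i)}_j\bigr).
\]
Freezing the variables other than $x_i$ at $\boldsymbol y^{(i)}$ makes $w_a$ constant, so \eqref{eq:key} still holds. Dividing \eqref{eq:DC} by $m_{ia}$ gives \eqref{eq:bp1} with $\psi_aw_a$ in place of $\psi_a$. On any graph, a DC fixed point is thus a BP fixed point for the self-consistent factors $\psi_aw_a$, and the $w_a$ carry the entire loop correction.

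\end{document}
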